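# On the Calibration of Pairwise Comparison Losses for Classification with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive and multiplicative pairwise comparison losses that Ni, Charoenphakdee, Honda and Sugiyama introduced for $K$-class classification with rejection cost $c$. These losses are known to fail with the exponential and logistic margin losses, and we ask whether another margin loss can repair them. First, we prove that a convex margin loss can make them calibrated if and only if $c<1/K$, and that a non-increasing one never can. The absolute loss attains this threshold with a linear excess risk bound. Next, we quantify the failure above the threshold. For $1/K\le c\le1/4$, the optimal worst-case excess risk is exactly $c-1/K$, whereas rejecting every input gives $c$. Finally, we let each term of the loss compare the true class with $q$ rivals. Two rivals suffice for every $c<1/2$, and for multiplicative losses we find the exact cost threshold for each $q$.

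## 1 Introduction

When mistakes are expensive, a classifier may be allowed to withhold its prediction at a fixed cost $c$ [1]. The *classifier-rejector* approach learns this behavior by training a classifier together with a separate rejector. In the binary case it admits simple calibrated losses [2, 3].

Ni et al. [9] extended these losses to $K$ classes by comparing the true class with one rival at a time. This gives the additive and multiplicative pairwise comparison losses (APC and MPC). They showed that both are miscalibrated for $K\ge3$ when built from the exponential or logistic loss. Subsequent work obtained calibration by moving to other losses or other formulations [4, 5, 7, 8].

However, APC and MPC are defined for arbitrary convex margin losses. Two counterexamples do not tell us whether the fault lies with the margin loss or with pairwise comparison itself.

This paper shows that the answer depends on the cost. For $c<1/K$, the fault lies with the margin loss: every non-increasing one fails, but $|1-z|$ succeeds. For $c\ge1/K$, the fault lies with pairwise comparison, since every convex margin loss fails. We then determine how much is lost in the second regime, and how many rivals must be compared at once to avoid this loss.

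## 2 Preliminaries

This section fixes the notation and reviews the closest work.

### 2.1 Problem setting

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. At each input, a model outputs a rejector value $r\in\mathbb R$ and scores $g\in\mathbb R^K$. It rejects if $r\le0$. Otherwise it predicts $f\in\arg\max_y g_y$, with any rule for ties. The 0-1-$c$ loss is $c$ for a rejection, $1$ for a wrong prediction and $0$ for a correct one. As in [9], we assume $0<c<1/2$, except in Theorem 7.

Let $\eta$ be the class probability vector at the input, and put $\varepsilon(\eta)=1-\max_y\eta_y$. The pointwise Bayes risk is $\mu=\min\{c,\varepsilon(\eta)\}$, and the pointwise excess risk is

$$
\Delta W_{0\text{-}1\text{-}c}(r,g;\eta)=\begin{cases}c-\mu&(r\le0),\\ 1-\eta_f-\mu&(r>0).\end{cases}
$$

The losses of [9] are

$$
\begin{aligned}
\mathcal L_{\rm APC}(r,g;y)&=\sum_{j\ne y}\phi\big(\alpha(g_y-g_j-r)\big)+c\,\psi(\beta r),\\
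\mathcal L_{\rm MPC}(r,g;y)&=\sum_{j\ne y}\phi\big(\alpha(g_y-g_j)\big)\,\psi(-\alpha r)+c\,\psi(\beta r).
\end{aligned}
$$

Here $\alpha,\beta>0$, and $\phi,\psi:\mathbb R\to\mathbb R$ are convex upper bounds of $\mathbb 1_{[z\le0]}$. All four may depend on $K$ and $c$.

The pointwise risk of a loss $\mathcal L$ is $W(r,g;\eta)=\sum_y\eta_y\mathcal L(r,g;y)$. We write $\Delta R_{\mathcal L}$ and $\Delta R_{0\text{-}1\text{-}c}$ for the excess risks of a model relative to all measurable models. The $y$-th unit vector is $e_y$.

### 2.2 Calibration

Minimizers of $W$ need not exist, so we work with minimizing sequences.

**Definition 1 (Worst-case excess risk and calibration).** Let $\mathcal E(\mathcal L)$ be the supremum of $\limsup_k\Delta W_{0\text{-}1\text{-}c}(r^k,g^k;\eta)$ over all $\eta$ and all minimizing sequences $(r^k,g^k)$ of $W(\cdot\,;\eta)$. We call $\mathcal L$ *calibrated* if $\mathcal E(\mathcal L)=0$.

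This is the standard notion of calibration [10]. We also say that $\mathcal L$ *accepts* $\eta$ if every minimizing sequence eventually has $r>0$, and *rejects* $\eta$ if every one eventually has $r\le0$.

### 2.3 Related work

Ni et al. [9] characterized calibration of the rejector through $\partial W/\partial r$ at $r=0$. Our Lemma 8 is a one-sided version of their criterion, and our negative results extend their comparison of concentrated and spread probability vectors.

The closest positive result is due to Mao, Mohri and Zhong [7]. They obtained calibrated multiplicative losses by replacing the pairwise sum with the mean absolute error, $\rho$-margin or constrained hinge loss. For each of these, the minimal pointwise risk is a function of $\max_y\eta_y$ on the whole simplex. Calibration at a fixed cost demands less, and our pairwise examples use this freedom. The methods of [4, 5, 8, 11] instead derive the rejection decision from a vector of scores.

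Wang and Scott [12] showed that the pairwise hinge loss is calibrated for a loss on ordered partitions. The quantity $K-1-T(\eta)$ below is the minimum of their risk over partitions with two blocks. Consistent polyhedral losses are known to have linear excess risk bounds [6], so the content of Theorems 3 and 6 is calibration itself and the constants. We know of no earlier cost threshold for pairwise comparison losses.

## 3 An analysis of the pairwise comparison losses

We begin with the main result.

**Theorem 2 (Necessary and sufficient condition for calibration).** *A calibrated APC loss exists if and only if $c<1/K$, and the same holds for MPC. Under restrictions on $\phi$, the exact conditions are those in Table 1.*

Table 1: The costs for which some choice of $\phi,\psi,\alpha,\beta$ is calibrated.

| Margin loss $\phi$ | APC | MPC |
|---|---|---|
| Convex | $c<1/K$ | $c<1/K$ |
| Convex and differentiable | $c<1/K$ | none |
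| Convex and non-increasing | none | none |

The impossibility statements are proved in Appendix A. The existence statements follow from Theorem 3 and Proposition 4 below.

Both obstructions can be seen on three kinds of probability vectors:

$$
s_\varepsilon=\Big(1-\varepsilon,\tfrac{\varepsilon}{K-1},\dots,\tfrac{\varepsilon}{K-1}\Big),\qquad
v_\varepsilon=(1-\varepsilon,\varepsilon,0,\dots,0),\qquad
u_m=\Big(\underbrace{\tfrac1m,\dots,\tfrac1m}_{m},0,\dots,0\Big).
$$

Under $s_\varepsilon$, an unlikely label occurs with probability $\varepsilon$ and is then charged for a tie with each of the other $K-2$ unlikely labels. These charges add up. Any pairwise loss that accepts $u_1$ and $s_{1/K}$ must also accept $u_2$ (Lemma 9). With 100 classes, for example, one cannot accept all inputs of confidence 99% without accepting a fair coin flip between two classes.

A non-increasing $\phi$ has a second problem. It sends the scores of impossible classes to $-\infty$ at no charge, so $v_c$ always looks safer than $s_c$. Penalizing large margins prevents this, and the simplest such penalty is enough.

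**Theorem 3 (Excess risk bound for the absolute loss).** *Let $c<1/K$. Let $\mathcal L$ be the APC or MPC loss with $\phi(z)=|1-z|$, $\psi(z)=(1-z)_+$, $\alpha=1$ and $\beta=K$. Then, for every distribution and every model,*

$$
\frac{1-Kc}{1-c}\,\Delta R_{0\text{-}1\text{-}c}\le\Delta R_{\mathcal L}.
$$

The proof is in Appendix B.1.

We next give a smooth example. For $0<\delta\le1/2$, take a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'(\delta)\ge K$. Define

$$
\phi(z)=2-z+\chi(z-1),\qquad T(\eta)=\sum_y(K\eta_y-1)_+ . \tag{1}
$$

Then $\phi\ge1/2$ everywhere, $\phi\ge2$ on $(-\infty,0]$, and $\phi(z)\to\infty$ as $|z|\to\infty$. The number $T(\eta)/K$ is the total variation distance from $\eta$ to the uniform vector. The resulting rejector thresholds this distance.

**Proposition 4 (Rejector of a smooth loss).** *Let $0<t<K-1$, $\alpha=1$, and let $\phi$ be as in (1).*

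1. *The APC loss with $\psi(z)=(1-z)^2$ and $\beta=(K-1-t)/(2c)$ accepts $\eta$ if $T(\eta)>t$ and rejects $\eta$ if $T(\eta)<t$.*
2. *The MPC loss with $\psi(z)=e^{-z}$ and $\beta=(2K-2-t)/c$ accepts $\eta$ if $T(\eta)>t$ and rejects $\eta$ if $(1+\delta)T(\eta)<t$.*

*In both cases, all but finitely many terms with $r>0$ of a minimizing sequence predict a most probable class.*

The proof is in Appendix B.2. If exactly $n$ classes have probability above $1/K$, then

$$
K-1-K\varepsilon(\eta)\le T(\eta)\le\min\big\{K-n,\ n\,(K-1-K\varepsilon(\eta))\big\}. \tag{2}
$$

Suppose that $c<1/K$, and take $t=K-1-Kc>K-2$. By (2), $\varepsilon(\eta)<c$ implies $T(\eta)>t$. Treating $n\le1$ and $n\ge2$ separately shows that $\varepsilon(\eta)>c$ implies $T(\eta)<t$. Hence the APC loss of Proposition 4, now with $\beta=K/2$, is calibrated.

**Remark 1.** This loss is $C^\infty$ and jointly convex in $(r,g)$. It satisfies simultaneously the two equalities of [9, Corollary 5] that conflict for the exponential and logistic losses.

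Above the threshold, we can ask how close to calibration a pairwise loss can come.

**Theorem 5 (Optimal worst-case excess risk).** *Let $M=\lceil2c/(1-2c)\rceil$. Every APC or MPC loss satisfies $\mathcal E(\mathcal L)\ge c-M/K$. If*

$$
K\big(1-M(1-2c)\big)\ge M^2+1, \tag{3}
$$

*then $\inf_{\mathcal L}\mathcal E(\mathcal L)=c-M/K$ within each of the two families.*

The proof is in Appendices A.2 and B.3. Condition (3) holds with $M=1$ whenever $1/K\le c\le1/4$. Since $M(1-2c)<1$, it also holds for every fixed $c$ once $K$ is large. Rejecting all inputs has worst-case excess risk $c$, so the best pairwise loss improves on this trivial rule by only $M/K$.

## 4 An analysis of losses with several rivals

We now let each term involve $q$ rival classes. For a nonnegative, convex and permutation-invariant function $\phi:\mathbb R^q\to\mathbb R$, the additive and multiplicative *$q$-rival losses* are

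$$
\sum_S\phi\big(\alpha(g_y-g_j-r)_{j\in S}\big)+c\,\psi(\beta r),\qquad
\sum_S\phi\big(\alpha(g_y-g_j)_{j\in S}\big)\,\psi(-\alpha r)+c\,\psi(\beta r),
$$

where $S$ ranges over the $q$-element subsets of $\mathcal Y\setminus\{y\}$. One more rival already removes the barrier at $1/K$.

**Theorem 6 (Excess risk bound for two rivals).** *Let $\mathcal L$ be either two-rival loss with*

$$
\phi(z_1,z_2)=\frac{|1-z_1|+|1-z_2|}{K-2}+|z_1-z_2|,\quad\psi(z)=(1-z)_+,\quad\alpha=1,\quad\beta=2(K-1).
$$

*Then, for every $c<1/2$, every distribution and every model,*

$$
\min\Big\{1,\frac{(K-1)(1-2c)}{1-c}\Big\}\,\Delta R_{0\text{-}1\text{-}c}\le\Delta R_{\mathcal L}.
$$

The proof is in Appendix B.1.

With many classes, rejection remains meaningful for all $c<1-1/K$. The constrained hinge loss of [7] covers this range using all $K-1$ rivals. The next theorem gives the exact range for every smaller number.

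**Theorem 7 (Cost threshold for $q$ rivals).** *Let $1\le q\le K-2$, $N=\binom{K-1}{q}$ and $0<c<1-1/K$. A calibrated multiplicative $q$-rival loss exists if and only if*

$$
1-c>\min\Big\{\frac{K-1}{qK},\ \frac{N-1}{(q+1)N-K}\Big\}. \tag{4}
$$

The proof is in Appendix C. For $q=1$, condition (4) is $c<1/K$. In general, its right-hand side lies strictly between $1/(q+1)$ and $1/q$. As $K\to\infty$, the cost threshold tends to $0$ for $q=1$, but to $q/(q+1)$ for every fixed $q\ge2$. The collapse with many classes is thus specific to pairwise comparison.

## 5 Conclusion

We determined when pairwise comparison losses can train a calibrated classifier and rejector. This is possible exactly for $c<1/K$, and only with a margin loss that penalizes large margins. We also found the optimal worst-case excess risk above the threshold under (3), and the exact thresholds for multiplicative losses with more rivals. All results concern population risks over measurable models, and we ran no experiments. The thresholds for additive losses with $q\ge2$ in the range $c\ge1/2$ remain open.

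## Appendix A: Proofs of the negative results

For a pairwise loss, absorb $\alpha$ into $\phi$ and write

$$
G(r,g;\eta)=\sum_y\eta_y\sum_{j\ne y}\phi(g_y-g_j-r),\qquad G^*(r;\eta)=\inf_gG(r,g;\eta),\qquad H(\eta)=G^*(0;\eta).
$$

Let $P(r)=\psi(-\alpha r)$, $Q(r)=c\psi(\beta r)$ and $V(r;\eta)=\inf_gW(r,g;\eta)$. Then

$$
V=G^*+Q\quad\text{(APC)},\qquad V=HP+Q\quad\text{(MPC)}.
$$

A multiplicative $q$-rival loss also has $V=HP+Q$, where $H$ is the infimum of the expected comparison sum. In every case, $V$ is finite and convex in $r$. Let $D(\eta)$ be its right derivative at $r=0$.

### A.1 Three lemmas

**Lemma 8.** *The loss accepts $\eta$ if and only if $D(\eta)<0$. If $D(\eta)\ge0$, then $\mathcal E\ge c-\varepsilon(\eta)$. If $D(\eta)\le0$, then $\mathcal E\ge\varepsilon(\eta)-c$. In particular, a calibrated loss satisfies*

$$
D(\eta)<0\ \text{ if }\varepsilon(\eta)<c,\qquad D(\eta)>0\ \text{ if }\varepsilon(\eta)>c. \tag{5}
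$$

*Proof.* If $D<0$, then $\inf_{r\le0}V=V(0)>\inf V$, so $\eta$ is accepted. If $D\ge0$, then $V$ is non-decreasing on $[0,\infty)$, so some minimizing sequence has $r\le0$ throughout. If $D\le0$, then $V$ is non-increasing on $(-\infty,0]$. By continuity of $V$, some minimizing sequence then has $r>0$ throughout. The formula for $\Delta W_{0\text{-}1\text{-}c}$ gives the two bounds. ∎

In the rest of Appendix A we assume $\inf\phi=0$. Subtracting $\inf\phi$ only adds to $Q$ a constant or a nonnegative multiple of $P$, and we use only the convexity of $Q$.

The function $G$ is convex in $g$ and invariant under permutations that fix $\eta$. By averaging, we may therefore give equal scores to equally probable classes. With

$$
J_\rho(r)=\inf_x\big[\rho\,\phi(x)+\phi(-x-2r)\big],
$$

this yields, for $0<\varepsilon\le1-1/K$,

$$
G^*(r;u_m)=(m-1)\phi(-r),\qquad
G^*(r;s_\varepsilon)=\varepsilon\big[(K-2)\phi(-r)+J_\rho(r)\big], \tag{6}
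$$

where $\rho=(K-1)(1-\varepsilon)/\varepsilon\ge1$. Put $D_0=Q'_+(0)$. Put $w=-\phi'_-(0)$ for APC and $w=\phi(0)P'_+(0)$ for MPC.

**Lemma 9.** *We have $D(u_m)=D_0+(m-1)w$. If $w>0$, then $D(s_\varepsilon)\ge D_0+K\varepsilon w$ for $0<\varepsilon\le1-1/K$.*

*Proof.* The first claim follows from (6). Suppose that $w>0$.

For MPC, we have $P'_+(0)>0$ and $\rho\phi(x)+\phi(-x)\ge\phi(x)+\phi(-x)\ge2\phi(0)$. Thus $H(s_\varepsilon)\ge K\varepsilon\phi(0)$, which gives the claim.

For APC, it suffices by (6) to show $J_\rho(r)\ge J_\rho(0)+2wr$ for $r>0$. The slopes of $\phi$ on $(-\infty,0)$ are at most $-w$. Hence, for $x\ge0$,

$$
\rho\phi(x)+\phi(-x-2r)\ge\rho\phi(x)+\phi(-x)+2wr\ge J_\rho(0)+2wr.
$$

For $x<0$, the inequality $\phi(z)\ge\phi(0)-wz$ gives

$$
\rho\phi(x)+\phi(-x-2r)\ge(\rho+1)\phi(0)-(\rho-1)wx+2wr\ge J_\rho(0)+2wr.\qquad∎
$$

**Lemma 10.** *Suppose that a multiplicative $q$-rival loss is calibrated and $0<c<1-1/K$. Then there is a number $\tau$ such that $H(s_c)=\tau$, $H(\eta)\ge\tau$ if $\varepsilon(\eta)=c$, and $H(\eta)>\tau$ if $\varepsilon(\eta)>c$.*

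*Proof.* The function $H$ is an infimum of linear functions, so it is concave and upper semicontinuous. It is also symmetric, and hence $H(u_1)\le H(u_K)$. We have $D=HP'_+(0)+Q'_+(0)$, and (5) gives $D(u_1)<0<D(u_K)$. Therefore $P'_+(0)>0$.

Set $\tau=-Q'_+(0)/P'_+(0)$. By (5), $H<\tau$ where $\varepsilon(\eta)<c$, and $H>\tau$ where $\varepsilon(\eta)>c$. If $\varepsilon(\eta)=c$, approach $\eta$ by mixtures with $u_K$. Upper semicontinuity gives $H(\eta)\ge\tau$. Finally, $H$ is continuous at the interior point $s_c$, so $H(s_c)=\tau$. ∎

### A.2 The threshold $1/K$ and the lower bound in Theorem 5

Suppose that a pairwise loss is calibrated. Applying (5) to $u_1$ and $u_2$ gives

$$
D_0<0<D_0+w,\qquad\text{and hence }w>0. \tag{7}
$$

By Lemma 9, $D(s_\varepsilon)>0$ for some $\varepsilon<1/K$. Then (5) forces $c\le\varepsilon<1/K$.

For the lower bound in Theorem 5, consider any pairwise loss. We may assume $M/K<c$, so that $M+1\le K$. If $D(u_1)\ge0$ or $D(s_{M/K})\ge0$, Lemma 8 gives $\mathcal E\ge c-M/K$.

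Otherwise $D(u_{M+1})=D_0+Mw<0$. This follows from $D_0<0$ if $w\le0$, and from Lemma 9 if $w>0$. Since $M+1\ge1/(1-2c)$, Lemma 8 now gives

$$
\mathcal E\ge1-\frac1{M+1}-c\ge c.\qquad∎
$$

### A.3 Non-increasing margin losses

Suppose that $\phi$ is non-increasing and the loss is calibrated, so that (7) holds. Sending $g_3,\dots,g_K$ to $-\infty$ gives $G^*(r;v_\varepsilon)=\varepsilon J_{(1-\varepsilon)/\varepsilon}(r)$. Define $k(\rho)=(J_\rho)'_+(0)$ for APC and $k(\rho)=J_\rho(0)P'_+(0)$ for MPC. Then

$$
D(v_\varepsilon)=D_0+\varepsilon\,k\Big(\tfrac{1-\varepsilon}{\varepsilon}\Big),\qquad
D(s_\varepsilon)=D_0+\varepsilon\Big[(K-2)w+k\Big(\tfrac{(K-1)(1-\varepsilon)}{\varepsilon}\Big)\Big].
$$

We claim that $k$ is non-decreasing. For MPC this follows from $\phi\ge0$ and $P'_+(0)>0$.

For APC we use a standard supermodularity argument. Let $F(\rho,r,x)=\rho\phi(x)+\phi(-x-2r)$, and fix $\rho<\rho'$ and $r>0$. For any $x,x'$,

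$$
F(\rho',r,x')+F(\rho,0,x)\ge
\begin{cases}
F(\rho,r,x)+F(\rho',0,x')&(x'\ge x),\\
F(\rho,r,x')+F(\rho',0,x)&(x'<x).
\end{cases}
$$

The first case holds because $z\mapsto\phi(z)-\phi(z-2r)$ is non-decreasing. The second holds because $(\rho'-\rho)(\phi(x')-\phi(x))\ge0$. Taking infima gives $J_{\rho'}(r)-J_{\rho'}(0)\ge J_\rho(r)-J_\rho(0)$, which proves the claim.

Put $k_0=k((1-c)/c)$. By (5) and the claim,

$$
D_0+\varepsilon\big[(K-2)w+k_0\big]<0\quad(0<\varepsilon<c),\qquad D_0+\varepsilon k_0>0\quad(c<\varepsilon\le\tfrac12).
$$

Letting $\varepsilon\to c$ in both gives $c(K-2)w\le0$, contradicting (7). ∎

### A.4 Differentiable margin losses for MPC

Suppose that an MPC loss with differentiable $\phi$ is calibrated. By Appendix A.3, $\phi$ is not non-increasing, so $\phi(z)\to\infty$ as $z\to\infty$. The infimum defining $J_\rho(0)$ is therefore attained, and some $g=ze_1$ minimizes $G(0,\cdot\,;s_c)$.

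The value $G(0,ze_1;\eta)$ depends only on $\eta_1$. Lemma 10 thus gives $G(0,g;v_c)=\tau\le H(v_c)$, so $g$ is also optimal for $v_c$. Stationarity in $g_3$ and $g_2$ reads

$$
(1-c)\phi'(z)+c\phi'(0)=0,\qquad(1-c)\phi'(z)=c\big[\phi'(-z)+(K-2)\phi'(0)\big].
$$

Hence $\phi'(z)=-\frac c{1-c}\phi'(0)$ and $\phi'(-z)=-(K-1)\phi'(0)$. By convexity, $\phi'(0)$ lies between these two numbers, so $\phi'(0)=0$. Then $\phi(0)=\inf\phi=0$ and $w=0$, contradicting (7). ∎

## Appendix B: Proofs of the positive results

### B.1 Proofs of Theorems 3 and 6

Define $\ell_y$, $\beta$ and $\theta$ as follows.

| | $\ell_y(s,g)$ | $\beta$ | $\theta$ |
|---|---|---|---|
| Theorem 3 | $\sum_{j\ne y}\lvert s-g_y+g_j\rvert$ | $K$ | $1/K$ |
| Theorem 6 | $\sum_{j\ne y}\lvert s-g_y+g_j\rvert+\sum_{j<k;\ j,k\ne y}\lvert g_j-g_k\rvert$ | $2(K-1)$ | $1/2$ |

In both rows $c<\theta$. The additive and multiplicative losses are, respectively,

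$$
\ell_y(1+r,g)+c(1-\beta r)_+,\qquad(1+r)_+\,\ell_y(1,g)+c(1-\beta r)_+ .
$$

Write $\ell_y=\ell_y(1,g)$ and let $f\in\arg\max_j g_j$. We first show that, for $y\ne f$,

$$
\ell_y\ge\beta\theta,\qquad(1-\theta)\ell_f+\theta\ell_y\ge\beta\theta. \tag{8}
$$

**One rival.** The term $j=f$ gives $\ell_y\ge1$. Put $d_j=1-g_f+g_j$, so that $\ell_f=\sum_{j\ne f}|d_j|$. Dropping the absolute values in $\ell_y$ gives

$$
\ell_y\ge K-(K-1)d_y+\sum_{j\ne f,y}d_j\ge K-(K-1)\ell_f.
$$

**Two rivals.** Here $\ell_y=\|g-e_y\|$ for the seminorm $\|x\|=\sum_{j<k}|x_j-x_k|$. The triangle inequality gives $\|x\|\ge(K-1)|x_f-x_y|$, and hence $\ell_y\ge K-1$. It also gives $\ell_f+\ell_y\ge\|e_f-e_y\|=2(K-1)$. This proves (8).

The affine function $t\mapsto(1-t)\ell_f+t\ell_y$ is nonnegative at $0$. By (8), it is at least $\beta\theta$ at $\theta$ and at $1$. It is therefore at least $\beta\min\{t,\theta\}$ on $[0,1]$. Take $t=1-\eta_f$ and average over $y\ne f$ with weights proportional to $\eta_y$. This gives

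$$
\sum_y\eta_y\ell_y\ge h:=\beta\min\{1-\eta_f,\theta\}\ge\beta\mu,
$$

which is also trivially true if $\eta_f=1$. Since $\ell_y(s,g)=s\,\ell_y(1,g/s)$ for $s>0$, both losses satisfy

$$
W(r,g;\eta)\ge(1+r)_+h+c(1-\beta r)_+ . \tag{9}
$$

The value $(\beta+1)\mu$ is attained. Indeed, $(r,g)=(-1,0)$ gives $(\beta+1)c$. For a most probable class $y^*$, the choice $r=1/\beta$ gives $(\beta+1)\varepsilon(\eta)$, with $g=(1+r)e_{y^*}$ in the additive case and $g=e_{y^*}$ in the multiplicative case. These choices are measurable in $\eta$.

The right-hand side of (9) is piecewise linear in $r$, so it suffices to check $r=-1,0,1/\beta$.

**Case $r\le0$.** We have $W\ge\min\{(\beta+1)c,\ h+c\}\ge\beta\mu+c$. Thus $W-(\beta+1)\mu\ge c-\mu$.

**Case $r>0$.** We have $W\ge\min\{h+c,\ h+h/\beta\}\ge h+\mu$. By concavity of $\min\{\cdot,\theta\}$ on $[\mu,1]$,

$$
W-(\beta+1)\mu\ge h-\beta\mu\ge\beta\,\frac{\theta-\mu}{1-\mu}\,(1-\eta_f-\mu)\ge\beta\,\frac{\theta-c}{1-c}\,(1-\eta_f-\mu).
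$$

In both cases,

$$
W-(\beta+1)\mu\ge\min\Big\{1,\frac{\beta(\theta-c)}{1-c}\Big\}\,\Delta W_{0\text{-}1\text{-}c}.
$$

This proves calibration, and taking expectations over the input proves both theorems. ∎

### B.2 Proof of Proposition 4

We use $G$, $G^*$ and $H$ with $\phi$ as in (1). Fix $r\ge0$. Since $\phi$ tends to infinity in both directions, $G(r,\cdot\,;\eta)$ has a minimizer $g$. Put

$$
h_{yj}=\chi'(g_y-g_j-r-1)\ge0,\qquad a_y=\sum_jh_{yj},\qquad I_y=\sum_j\eta_jh_{jy}.
$$

Stationarity in $g_y$ is the equation

$$
\eta_ya_y-I_y=K\eta_y-1. \tag{10}
$$

Let $f$ have the highest score. Then $I_f=0$, so $\eta_f>0$ and $a_f=K-1/\eta_f<K$. As $\chi'(\delta)\ge K$, it follows that

$$
\max_j g_j-\min_j g_j<1+r+\delta. \tag{11}
$$

If $\eta_y>0$, then (10) and the monotonicity of $\chi'$ give

$$
K-1/\eta_y\le a_y\le a_f=K-1/\eta_f.
$$

Thus every class with the highest score is a most probable class.

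If both $a_y$ and $I_y$ were positive, the scores would span more than $2(1+r)$, contradicting (11). Hence (10) gives $\eta_ya_y=(K\eta_y-1)_+$, and

$$
\partial_rG(r,g;\eta)=K-1-\sum_y\eta_ya_y=K-1-T(\eta).
$$

**APC.** Take $r=0$. The convex function $G^*(\cdot\,;\eta)$ lies below the differentiable function $G(\cdot,g;\eta)$ and touches it at $0$. It therefore has the same derivative there, and

$$
V'(0;\eta)=K-1-T(\eta)-2c\beta=t-T(\eta).
$$

**MPC.** We have

$$
G(0,g;\eta)=2(K-1)-\sum_y(K\eta_y-1)g_y+\sum_{y}\sum_{j\ne y}\eta_y\chi(g_y-g_j-1).
$$

The indicator vector of $\{y:\eta_y>1/K\}$ gives $H\le2(K-1)-T$. The numbers $K\eta_y-1$ sum to zero, so (11) and $\chi\ge0$ give $H\ge2(K-1)-(1+\delta)T$. Therefore

$$
t-(1+\delta)T(\eta)\le V'(0;\eta)=H(\eta)-c\beta\le t-T(\eta).
$$

By convexity, $V'(0)<0$ implies acceptance and $V'(0)>0$ implies rejection. This proves statements 1 and 2.

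For the last statement, normalize $\sum_yg_y=0$. Both pointwise risks then have compact sublevel sets. Every limit point of the terms with $r>0$ of a minimizing sequence is thus a minimizer with $r\ge0$. We showed that such a minimizer has $\arg\max_y g_y\subseteq\arg\max_y\eta_y$, and this inclusion persists under small changes of $g$. ∎

### B.3 The upper bound in Theorem 5

Since $1-M(1-2c)\le2c$, condition (3) implies $2cK\ge M^2+1\ge2M$. Thus $M/K\le c$ and $K-1-M\ge0$. Choose $t\in(K-1-M,K-1)$, and then $\delta$ so small that $t/(1+\delta)>K-1-M$. Take either loss of Proposition 4 and any minimizing sequence.

If the sequence rejects infinitely often, then $T(\eta)\le t$. By (2), $\varepsilon(\eta)\ge(K-1-t)/K$. The rejecting terms therefore have excess risk at most $c-(K-1-t)/K$.

If it accepts infinitely often, then $T(\eta)>K-1-M$. By (2), $n\le M$ and

$$
\varepsilon(\eta)\le1-\frac1M+\frac1{KM}\le2c-\frac MK,
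$$

where the last inequality is (3). The accepting terms eventually predict a most probable class, so their excess risk is at most $c-M/K$.

Letting $t\downarrow K-1-M$ completes the proof. ∎

## Appendix C: Proof of Theorem 7

Put $p=1-c>1/K$ and absorb $\alpha$ into $\phi$. Draw $y\sim\eta$, draw $S$ uniformly among the $N$ sets of rivals, and let $U=S\cup\{y\}$. Define

$$
\Phi(g;\eta)=\mathbb E\big[\phi\big((g_y-g_j)_{j\in S}\big)-\phi(0)\big],\qquad\bar H(\eta)=\inf_g\Phi(g;\eta).
$$

Then $\bar H\le0$, and averaging over permutations gives $\bar H(u_K)=0$. Also define the affine function

$$
\pi(\lambda)=\frac1q\Big(1-\lambda+\frac{K\lambda-1}{N}\Big).
$$

Since $(q+1)N>K$, condition (4) says that $\pi(1/K)<p$ or $\pi(p)<p$. It is therefore equivalent to

$$
\pi(\lambda)<p\quad\text{for some }\lambda\in[1/K,p). \tag{12}
$$

### C.1 Necessity

Suppose that the loss is calibrated. The function $\bar H$ is an increasing affine function of $H$, so Lemma 10 applies to it with some threshold $\tau$. We have $\tau<\bar H(u_K)=0$.

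For $z\in\mathbb R$, set

$$
a=\phi(z,\dots,z)-\phi(0),\qquad b=\phi(-z,0,\dots,0)-\phi(0),\qquad\kappa=a+qb.
$$

The vector $(z,\dots,z)$ and the $q$ vectors $-ze_j$ sum to zero, so $\kappa\ge0$ by convexity and symmetry. Moreover,

$$
\Phi(ze_i;\eta)=A(\eta_i),\qquad A(t):=ta+(1-t)\frac{qb}{K-1},\qquad A(1/K)=\frac\kappa K .
$$

Averaging over the classes other than $1$ shows that $\inf_zA(p)=\bar H(s_c)=\tau$.

Let $B=\{1,\dots,q+1\}$ and $g=\frac1q\sum_{i\in B}ze_i$. If $U\ne B$, then $|U\cap B|\le q$, so the restriction of $g$ to $U$ is a convex combination of $0$ and the vectors $ze_i$ with $i\in U\cap B$. The integrand of $\Phi$ at $g$ is then at most $1/q$ times the sum of its values at $ze_i$, $i\in B$. If $U=B$, the integrand at $g$ is $0$, while that sum is $\kappa$. The event $U=B$ has probability $\eta(B)/N$, where $\eta(B)=\sum_{i\in B}\eta_i$. Hence

$$
q\,\bar H(\eta)\le\sum_{i\in B}A(\eta_i)-\frac{\kappa\,\eta(B)}N. \tag{13}
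$$

**Case $p\le1/(q+1)$.** Put mass $p$ on each class of $B$ and spread the rest evenly over the other classes. Then $\varepsilon(\eta)=c$, so Lemma 10 and (13) give $q\tau\le(q+1)A(p)$ for every $z$. Thus $q\tau\le(q+1)\tau$, which contradicts $\tau<0$.

**Case $p>1/(q+1)$.** By Lemma 10, we can choose $z$ with $A(p)<\bar H(u_{q+1})\le0$. As $A(1/K)\ge0$, we may write $A(t)=\sigma(\lambda-t)$ with $\sigma>0$ and $\lambda\in[1/K,p)$. Then $\kappa=\sigma(K\lambda-1)$, and (13) gives

$$
\sigma(\lambda-p)<\bar H(u_{q+1})\le\sigma\big(\lambda-\pi(\lambda)\big).
$$

This is (12). ∎

### C.2 Sufficiency

We combine a Lovász extension with an exact penalty. Take $\lambda$ as in (12), and choose $p_0$ with $\max\{\lambda,\pi(\lambda)\}<p_0<p$. Set

$$
a=\lambda-1,\qquad b=\frac{\lambda(K-1)}q,\qquad\kappa=a+qb=K\lambda-1\ge0.
$$

With $x_i=g_i-\min_{j\in U}g_j$, define

$$
\phi\big((g_y-g_j)_{j\in S}\big)=2+ax_y+b\sum_{j\in S}x_j+KN\Big(\sum_{i\in U}x_i-1\Big)_+ .
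$$

The right-hand side depends only on the score differences and is symmetric in the rivals. It is convex, because $\kappa\ge0$ and $-\min_{j\in U}g_j$ is convex. Since $a\ge-1$, it is at least $\max\{1,\sum_{i\in U}x_i\}$. Hence $\Phi$ has compact sublevel sets once we normalize $\sum_yg_y=0$.

Write $\Phi=\Phi_0+\Pi$, where $\Pi\ge0$ is the expected penalty term and

$$
\Phi_0(g)=\sum_i(\lambda-\eta_i)g_i-\kappa\,\mathbb E\min_{j\in U}g_j.
$$

Put $\nu=\max\{\max_y\eta_y,\ p_0\}-\lambda\in(0,1)$.

**Indicator vectors.** Let $B$ be a set of size $s\ge1$, and let $\omega_s=\binom{s-1}q/N\in[0,1]$. Then

$$
\Phi_0(\mathbf 1_B)=s\lambda-\eta(B)(1+\kappa\omega_s). \tag{14}
$$

We claim that

$$
\Phi_0(\mathbf 1_B)\ge-\nu\min\{s,q\},\quad\text{with equality only if }B\subseteq\arg\max_y\eta_y. \tag{15}
$$

For $s\le q$, this is immediate from $\omega_s=0$. For $s>q$, the value (14) is at least $s\lambda-1-\kappa\omega_s$, which is a concave sequence in $s$. This sequence equals $q(\lambda-\pi(\lambda))$ at $s=q+1$ and $0$ at $s=K$. Both values exceed $-q\nu$, which proves (15).

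**Minimizers.** Let $g$ be a non-constant minimizer of $\Phi$. Up to an additive constant, $g=\sum_kt_k\mathbf 1_{B_k}$ with $t_k>0$ and nested sets

$$
\arg\max_y g_y=B_1\subsetneq B_2\subsetneq\cdots\subsetneq\mathcal Y.
$$

Each $x_i$, and hence $\Phi_0$, is additive over these layers.

The set $B_1$ contains a class $y$ with $\eta_y\ge1/K$. Otherwise (14) gives $\Phi_0(\mathbf 1_{B_1})\ge\lambda(|B_1|-K\eta(B_1))>0$, and deleting the first layer would decrease $\Phi_0$ without increasing $\Pi$.

Order the classes by decreasing score, starting with this $y$. Let $U$ consist of the first $q$ classes and the last one. The corresponding pair $(y,S)$ has probability at least $1/(KN)$, and it satisfies

$$
\sum_{i\in U}x_i=Z:=\sum_kt_k\min\{|B_k|,q\}.
$$

Together with (15), this gives

$$
\Phi(g)\ge-\nu Z+(Z-1)_+\ge-\nu. \tag{16}
$$

Constant vectors have $\Phi=0>-\nu$, so $\bar H\ge-\nu$ in all cases.

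If $\max_y\eta_y<p_0$, it follows that $\bar H\ge\lambda-p_0>\lambda-p$.

If $\max_y\eta_y\ge p_0$, the unit vector of a most probable class attains $-\nu$, so $\bar H=\lambda-\max_y\eta_y$. Every minimizer is then non-constant and has equality in (16). It therefore has equality in (15) for each layer, and in particular $B_1\subseteq\arg\max_y\eta_y$.

**The rejector.** Take $\psi(z)=e^{-z}$, $\alpha=1$ and $\beta=N(2+\lambda-p)/c$. Then

$$
W=N(\Phi+2)e^r+ce^{-\beta r},\qquad V'(0;\eta)=N\big(\bar H(\eta)-(\lambda-p)\big).
$$

Thus $\eta$ is accepted if $\max_y\eta_y>p$ and rejected if $\max_y\eta_y<p$. Whenever $\max_y\eta_y\ge p$, the compactness argument of Appendix B.2 shows that minimizing sequences eventually give the highest score only to most probable classes. The loss is therefore calibrated. ∎
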